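# THE NORMALIZED SENSITIVITY OF FULLY-CONNECTED RANDOM RELU NETWORKS: A TWO-SIDED LAW UP TO EXPONENTIAL DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The normalized sensitivity of a neural network measures how much it degrades the signal-to-noise ratio of its data. We determine it, up to constant factors, for bias-free fully-connected ReLU networks of large width $N$ at Gaussian initialization. The data distribution is arbitrary, provided that it is independent of the weights, has finite nonzero variance and has no atom at the origin. With probability $1-\delta$, one explicit formula holds simultaneously at all depths $l\le e^{cN}$, with constants that depend only on $\delta$. In this range the normalized sensitivity is at most of order $\min(l,\sqrt N)$, and data spread on a sphere attain this order. The signal also becomes one-dimensional, exponentially fast in $l/N$. The main step shows that signal and sensitivity, averaged over the data, share a single random scale, although their ratio at a fixed input has exponentially growing expectation.

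## 1 INTRODUCTION

A network is initialized once and then applied to a whole data distribution. Anonymous (2018) built a theory on this distinction, treating moments over the data as random functions of the weights. Its central quantity is the normalized sensitivity $\zeta^l$. For fully-connected networks this is the nonlinearity coefficient, which Philipp & Carbonell (2018) found to predict test error.

For ReLU networks without normalization, that theory shows that the second moments of signal and sensitivity each perform a random walk in log-space. It does not say how the two walks are related. The later version (Labatie, 2019) arrives at two scenarios, exploding sensitivity or a one-dimensional signal, and chooses between them by experiment.

Much is known about one or two fixed inputs. At infinite width, their angle decays as $3\pi/l$ (Cho & Saul, 2009; Hayou et al., 2019). At width $N$, activations and derivatives fluctuate log-normally on the depth scale $N$ (Hanin, 2018; Hanin & Nica, 2020), and the angle becomes random on the same scale (Jakub & Nica, 2024; Li & Nica, 2024). Matzberger & Prochno (2026) show that for antipodal inputs and $\sqrt N\ll l\ll N$, the difference of lengths makes the two images much further apart than the infinite-width kernel predicts. For curves, Hanin et al. (2022) bound the expected unnormalized length of the image. None of these results controls a data average of derivatives relative to the signal when $l\gg N$.

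We obtain such control in the fully-connected case. Under the assumptions of the abstract, we prove

$$(\zeta^l)^2\asymp\frac{\mathbb E_{x,x'}|x-x'|^2}{\mathbb E_{x,x'}\big[(|x|-|x'|)^2+|x||x'|\min(\theta^2,\ l^{-2}+\theta/N)\big]},\qquad 1\le l\le e^{cN},$$

where $x,x'$ are independent data points at angle $\theta$. The constants depend on neither the data nor the input dimension. This rules out the exploding scenario, and we also prove that the one-dimensional scenario occurs.

## 2 PROPAGATION

**Signal and sensitivity.** An input $x^0=x$ and a perturbation $s^0=s$ in $\mathbb R^{N_0}$, $N_0\ge2$, propagate by

$$x^l=\phi(W^lx^{l-1}),\qquad s^l=\phi'(W^lx^{l-1})\odot W^ls^{l-1}.$$

Here $\phi(z)=\max(z,0)$, $\phi'(z)=1_{z>0}$, and all layers have width $N$. We write $s^l_\perp$ for the component of $s^l$ orthogonal to $x^l$. The angle between two vectors is set to $0$ if one of them vanishes.

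**Scope.** We do not treat convolutions, biases, normalization layers or skip connections.

## 3 INPUT DATA RANDOMNESS

Expectations with a subscript are over the data, with the weights fixed. All data distributions are chosen independently of the weights.

**Normalized sensitivity.** Let $x,x'$ be independent copies of the input, and let $s$ be independent white noise. The definition of Anonymous (2018) can be written

$$(\zeta^l)^2=\frac{\mathbb E_{x,s}|s^l|^2}{\mathbb E_s|s|^2}\cdot\frac{\mathbb E_{x,x'}|x-x'|^2}{\mathbb E_{x,x'}|x^l-x'^l|^2}.\tag{1}$$

The *effective rank* $r_{\rm eff}(x^l)$ is the trace of the covariance of $x^l$ divided by its largest eigenvalue.

**Separation at depth $l$.** For two inputs at angle $\theta$, define

$$D_l(\theta)=\min\Big(\theta^2,\ \frac1{l^2}+\frac\theta N\Big),\qquad \Delta_l(x,x')=(|x|-|x'|)^2+|x||x'|D_l(\theta).$$

We allow $l=\infty$, so that $D_\infty(\theta)=\min(\theta^2,\theta/N)$.

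## 4 MODEL PARAMETERS RANDOMNESS

The weights are independent $\mathcal N(0,2/N)$ variables. This is the initialization of He et al. (2015), up to a factor in the first layer that affects neither $\zeta^l$ nor $r_{\rm eff}$. Unsubscripted $\mathbb P$ and $\mathbb E$ refer to the weights.

**Depth range.** Let $L_*=\lfloor e^{c_*N}\rfloor$, with $c_*>0$ a small absolute constant. Some exponential limit is necessary, since a given nonzero input survives $l$ layers with probability $(1-2^{-N})^l$.

**Further notation.** We write $U_l\lesssim V_l$ if, for every $\delta>0$, there are $K$ and $N_\delta$ *depending only on $\delta$* such that

$$\mathbb P\big[\,U_l\le KV_l\ \text{ for all }1\le l\le L_*\,\big]\ge1-\delta\qquad\text{whenever }N\ge N_\delta .$$

We write $U_l\asymp V_l$ if both inequalities hold. We fix an arbitrary unit *reference input* $o$ and put $\Lambda_l=|o^l|$.

**Discussion.** Averaging over the weights gives the wrong answer here. In a layer with $n$ active units, $|s^l_\perp|^2/|x^l|^2$ is multiplied by a ratio $\chi^2_{n-1}/\chi^2_n$ of independent chi-square variables, whose mean is $(n-1)/(n-2)$. Even on the event that every layer has at least $N/4$ active units, its expectation therefore grows as $(1+2/N+O(N^{-2}))^l$.

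This growth comes from rare events. However, a data distribution may contain a continuum of inputs, and a small fraction of them could dominate the average in a typical network. We have to show that this does not happen.

## 5 MOMENTS OF THE SENSITIVITY

**Theorem 1. Sensitivity follows the reference scale.** (proof in Appendix E) *There is an absolute constant $c>0$ such that, for every joint distribution of $(x,s)$ with $x\neq0$ almost surely and $\mathbb E_s|s|^2<\infty$,*

$$\mathbb E_{x,s}|s^l|^2\asymp\Lambda_l^2\,\mathbb E_s|s|^2,\qquad \mathbb E_{x,s}|s_\perp^l|^2\lesssim e^{-cl/N}\Lambda_l^2\,\mathbb E_s|s|^2 .$$

**Discussion.** One forward pass on one input determines the mean-square sensitivity on the data up to a constant factor.

The proof multiplies $|s^l_\perp|^2/\Lambda_l^2$ by the exponential of a centered random walk, built from the reference input alone, before averaging over the weights. This factor is the same for all data points and is sub-exponential in $l/N$. The device resembles the constrained annealing of Morita (1964).

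Using the norm and the number of active units of the reference cancels the growth rate $2/N$, but gives no decay at order $1/N$. Decay comes from also following one tangent vector at the reference. Other tangent vectors tend to align with it, while differences between activation patterns disrupt the alignment. A corrector, in the spirit of Lyapunov functions for stochastic flows (Baxendale & Stroock, 1988), shows that enough alignment remains.

## 6 MOMENTS OF THE SIGNAL

**Theorem 2. Separation of signals.** (proof in Appendix F) *For every joint distribution of $(x,x')$ with finite second moments,*

$$\mathbb E_{x,x'}|x^l-x'^l|^2\asymp\Lambda_l^2\;\mathbb E_{x,x'}\Delta_l(x,x').$$

**Discussion.** The term $l^{-2}$ is the infinite-width angle. The term $\theta/N$ is the difference of lengths accumulated before the directions merge. The pair need not be independent, so the theorem also covers noise of any finite amplitude.

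Taking $x'=0$ gives $\mathbb E_x|x^l|^2\asymp\Lambda_l^2\mathbb E_x|x|^2$. By Theorem 1, the two random walks of Anonymous (2018) thus stay within a bounded distance of each other up to depth $L_*$.

**Corollary. Weight gradients.** (proof in Appendix G) *If $\mathbb E_x|x|^2<\infty$, then for each fixed layer $k$, over the range $k\le l\le L_*$,*

$$\mathbb E_x\big\|\partial x^l/\partial W^k\big\|_F^2\asymp N\,\mathbb E_x|x^l|^2 .$$

*The constants do not depend on $k$.*

## 7 NORMALIZED SENSITIVITY AND EFFECTIVE RANK

In this section $x$ has finite nonzero variance and no atom at $0$, and $x'$ is an independent copy.

**Theorem 3. Law of the normalized sensitivity.** (proof in Appendix G)

$$(\zeta^l)^2\asymp\frac{\mathbb E_{x,x'}|x-x'|^2}{\mathbb E_{x,x'}\Delta_l(x,x')},\qquad\text{and in particular}\qquad 1\lesssim\zeta^l\lesssim\min(l,\sqrt N).$$

**Discussion.** The formula gives the following orders.

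| Data | Order of $\zeta^l$ |
|---|---|
| Uniform on the sphere | $\min(l,\sqrt N)$ |
| Standard Gaussian in $\mathbb R^{N_0}$ | $\min(l,\sqrt N,\sqrt{N_0})$ |
| Uniform on a spherical cap of radius $a\le1$ | $\max\big(1,\min(al,\sqrt{aN})\big)$ |

On spherical data, the linear growth predicted at infinite width stops at depth $\sqrt N$. Exponentially many further layers change $\zeta^l$ only by a constant factor.

**Theorem 4. One-dimensional signal.** (proof in Appendix G) *For an absolute constant $c>0$,*

$$1-\frac1{r_{\rm eff}(x^l)}\lesssim e^{-cl/N}\min\Big(1,\ \frac{\mathbb E_x|x|^2}{l^2\,\mathbb E_{x,x'}\Delta_l}\Big).$$

**Discussion.** For $N\ll l\le L_*$ the signal is nearly one-dimensional, at a rate that is uniform over data distributions. For uniform spherical data, $l\gg\sqrt N$ suffices. This theorem is one-sided, and we do not identify the best exponent $c$.

## 8 CONCLUSION

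For wide bias-free fully-connected ReLU networks at initialization, up to a depth exponential in the width, we have shown the following.

– Data-averaged activations, input derivatives and weight gradients share one random scale.

– The normalized sensitivity obeys an explicit two-sided law and never exceeds order $\sqrt N$.

– The signal collapses to one dimension.

## A CONVENTIONS AND ELEMENTARY TOOLS

The width $N$ is large, and $c,C$ are positive absolute constants that may change between occurrences. The symbol $\varepsilon$ denotes a quantity $Ce^{-cN}$. Finitely many such quantities occur, and we choose $c_*$ so that $L_*\varepsilon\le N^{-10}$ for all of them. Norms $\|\cdot\|_p$ and standard deviations $\operatorname{sd}$ refer to the weights. The *maximal inequality* is $\mathbb P[\sup_l M_l\ge t]\le\mathbb EM_0/t$ for nonnegative supermartingales.

**Lemma 1.** *Let $\bar V$ be the average of $N$ i.i.d. vectors of bounded dimension and bounded sub-exponential norm, with mean $\mu$ and covariance $\Gamma$. For a small constant $\delta_0$, let $G=\{|\bar V-\mu|_\infty\le\delta_0\}$. Let $\Psi$ have bounded derivatives up to order three on this cube, and put $\Xi=1_G(\Psi(\bar V)-\Psi(\mu))$. Then $\mathbb P[G^c]\le\varepsilon$, $\|\Xi\|_p\le C_pN^{-1/2}$, and*

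$$\mathbb E\Xi=\frac{\operatorname{tr}(\nabla^2\Psi(\mu)\Gamma)}{2N}+O(N^{-3/2}),\qquad \operatorname{Var}\Xi=\frac{\nabla\Psi(\mu)^{T}\Gamma\nabla\Psi(\mu)}N+O(N^{-3/2}).$$

**Proof.** Bernstein's inequality gives $\mathbb P[G^c]\le\varepsilon$ and $\|\bar V-\mu\|_p\le C_pN^{-1/2}$. Now apply Taylor's formula. □

By Cauchy–Schwarz, the event $G^c$ contributes only $\varepsilon$ to the moments of any variable whose higher moments are bounded. We use this without comment.

**Lemma 2.** *Let $\nu$ be a probability measure and $U(z)\ge0$ random variables with $\mathbb P[U(z)<t]\le\delta$ for every $z$. Then $\mathbb P[\int U\,d\nu<t/2]\le2\delta$.*

**Proof.** The event implies $\nu\{U<t\}>1/2$. Apply Markov's inequality. □

## B PROPAGATION THROUGH ONE LAYER

Write the rows of $W$ as $\sqrt{2/N}\,w_i$, with $w_i$ standard Gaussian. Let $u,u'$ be unit vectors at angle $\theta\in(0,\pi]$. Put $p=\phi(Wu)$, $p'=\phi(Wu')$, $A=|p|^2$ and $A'=|p'|^2$, and let $\theta^+$ be the angle between $p$ and $p'$.

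Define $F(\theta)\in(0,\pi/2]$ by the formula of Cho & Saul (2009):

$$\cos F(\theta)=\mathbb E\langle p,p'\rangle=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .$$

Then $F(\theta)<\theta$ and $F(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. Consequently

$$c\theta\le F(\theta)\le\theta-c\theta^2,\qquad c\le 1/F(\theta)-1/\theta\le C.\tag{2}$$

**Lemma 3.**

*(i) There is an event $G$ with $\mathbb P[G^c]\le\varepsilon$, on which $A,A'\in[\frac12,2]$ and $\theta^+>0$. The variables $Z=1_G\log(\theta^+/F(\theta))$ and $\xi=\frac12 1_G\log(A'/A)$ satisfy*

$$|Z|\le C,\quad|\mathbb EZ|\le \frac CN,\quad\|Z\|_p\le\frac{C_p}{\sqrt N},\quad\|\xi\|_p\le\frac{C_p\theta}{\sqrt N},\quad\mathbb P\Big[|\xi|\ge\frac{c\theta}{\sqrt N}\Big]\ge c.$$

*The law of $(1_G,\theta^+,\xi)$ depends only on $\theta$ and is invariant under $\xi\mapsto-\xi$.*

*(ii) $\mathbb E\theta^+\le\theta-c_0\theta^2$ for an absolute constant $c_0>0$.*

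*(iii) Let $R\subset\{A\ge\frac12\}$ have $\mathbb P[R^c]\le\varepsilon$, and put $g=1_R\sqrt{A'/A}$. For $k\in\{2,8\}$,*

$$\mathbb E[g^k(1+\theta^+)]\le(1+\varepsilon)(1+\theta)-c\theta^2,\qquad\|g^k(1+\theta^+)-(1+\theta)\|_2\le C\theta+\varepsilon .$$

Parts (ii) and (iii) hold trivially for $\theta=0$.

**Proof of (i).** Consider the four averages

$$A,\qquad A',\qquad P=\frac{|p-p'|^2}{4\sin^2(F/2)},\qquad U=\frac{A'-A}{2\sin(F/2)}.$$

Their means are $1,1,1,0$. Their summands are uniformly sub-exponential, because $\phi$ is 1-Lipschitz and $F\ge c\theta$. Let $G$ be the event of Lemma 1. The identity

$$|p-p'|^2=(|p|-|p'|)^2+4|p||p'|\sin^2(\theta^+/2)\tag{3}$$

gives

$$\frac{\sin^2(\theta^+/2)}{\sin^2(F/2)}=\frac{P-U^2/(\sqrt A+\sqrt{A'})^2}{\sqrt{AA'}} .$$

Since $F\le\pi/2$, $\log(\theta^+/F)$ is a smooth function of the four averages, uniformly in $\theta$, and vanishes at their means. Lemma 1 gives the bounds on $Z$.

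On $G$, $|\xi|$ is comparable to $\theta|U|$. The variance of a summand of $U$ is continuous and positive on $(0,\pi]$, and tends to $8$ at $0$. The moment bounds and the Paley–Zygmund inequality give the claims on $\xi$. The last assertion follows from rotation invariance and the exchange of $u$ and $u'$. □

Part (i) and (2) imply

$$\mathbb E[1_G(\theta^+)^k]\le\theta^k(1-c\theta+C/N)\quad(1\le k\le8),\qquad\|\theta^+-F\|_2\le C\theta/\sqrt N+\varepsilon.\tag{4}$$

**Proof of (ii).** For $\theta\ge K_0/N$ with $K_0$ a large constant, use (4). Suppose $\theta<K_0/N$. Parametrize the arc from $u$ to $u'$ as $v(t)=\cos t\,e_1+\sin t\,e_2$, $|t|\le\theta/2$. Put $Y(t)=\phi(Wv(t))$, and let $\ell$ be the integral of the speed of $Y/|Y|$ over $\{Y\ne0\}$.

*Expected length.* The vectors $Wv(t)$ and $Wv'(t)$ are independent. Given $n$ active units, the speed is thus a ratio $\chi_{n-1}/\chi_n$ of independent chi variables. For $n\ge2$ its mean is

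$$\frac{\sqrt2\,\Gamma(n/2)}{\Gamma((n-1)/2)}\cdot\frac{\Gamma((n-1)/2)}{\sqrt2\,\Gamma(n/2)}=1,$$

and for $n=1$ it is $0$. Hence $\mathbb E\ell\le\theta$.

We have $\theta^+\le\ell$, unless $Y$ vanishes inside the arc and at neither endpoint. In that case one unit switches off at the first zero, a different unit switches on later, and the other $N-2$ units are inactive at that zero. This has probability at most $N^2(\theta/\pi)^22^{2-N}\le\varepsilon\theta^2$.

*Gain from one kink.* Put $h=\tan(\theta/2)$, $\alpha_j=w_j\cdot e_1$ and $\beta_j=w_j\cdot e_2$. Let $E_i$ be the event that:

- $|\alpha_i|\le h/2$ and $\beta_i\in[1,2]$;
- no other unit changes sign on the arc;
- the vectors $a=(\alpha_j1_{\alpha_j>0})_{j\ne i}$ and $b=(\beta_j1_{\alpha_j>0})_{j\ne i}$ satisfy $|a|^2,|b|^2\le N$ and $|a\wedge b|\ge N/4$.

These events are disjoint, and $\mathbb P[E_i]\ge ch\,((1-\theta/\pi)^{N-1}-\varepsilon)\ge c\theta$.

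On $E_i$, $Y(t)$ is a positive multiple of $(a+\tau b,\ \phi(\alpha_i+\tau\beta_i))$, where $\tau=\tan t\in[-h,h]$. Its direction follows two sides of a spherical triangle, with a corner at $\tau_0=-\alpha_i/\beta_i\in[-h/2,h/2]$. The third side is $\theta^+$, and all sides are at most $C\theta$. The three unit vertices span a parallelepiped of volume

$$\mathcal V\ge\frac{|a\wedge b|\,(\tau_0+h)\,\beta_i(h-\tau_0)}{(2\sqrt N)^3}\ge\frac{c\theta^2}{\sqrt N}.$$

For sides $d_1,d_2,d_3$ with half-sum $\sigma$, the Gram determinant is $\mathcal V^2=4\sin\sigma\prod_j\sin(\sigma-d_j)$. Therefore $\ell-\theta^+=2(\sigma-\theta^+)\ge c\theta/N$. Summing over $i$,

$$\mathbb E\theta^+\le\theta-N\cdot c\theta\cdot c\theta/N+\pi\varepsilon\theta^2\le\theta-c_0\theta^2.\qquad\square$$

**Proof of (iii).** The variable $g$ has bounded moments and equals $e^\xi$ on $R\cap G$. Since $\xi$ is bounded and symmetric,

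$$\mathbb Eg^k\le1+C\theta^2/N+\varepsilon,\qquad\|g^k-1\|_2\le C\theta/\sqrt N+\varepsilon .$$

With (4), this gives the second claim and $|\operatorname{Cov}(g^k,\theta^+)|\le C\theta^2/N+\varepsilon$. The first claim then follows from (ii). □

## C PROPAGATION OF TWO INPUTS

Let $x,x'$ be unit inputs at angle $\theta>0$, and let $\theta_l$ be their angle at layer $l$. Lemma 3 defines $G_l,Z_l,\xi_l$ at each layer. Put $\vartheta_l=\theta_l$ before the first failure of $G_l$, and $\vartheta_l=Z_l=\xi_l=0$ from that layer on. Define

$$X_l=\sum_{k\le l}\xi_k,\qquad X^*=\max_{l\le L_*}|X_l|,\qquad Z_m^*=\max_{l\le m}\Big|\sum_{k\le l}Z_k\Big|.$$

Call the pair *intact* if no failure occurs up to $L_*$. This has probability at least $1-N^{-10}$, and then $X_l=\log(|x'^l|/|x^l|)$.

**Lemma 4.**

*(i) For $m\le TN$, $\mathbb E(Z_m^*)^2\le C_Tm/N$ and $\mathbb Ee^{pZ_m^*}\le C_{p,T}$. For $l\le m$,*

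$$ce^{-2Z_m^*}\min(\theta,1/l)\,1_{\rm intact}\le\vartheta_l\le Ce^{2Z_m^*}\min(\theta,1/l).$$

*(ii) $\|\sup_{l\ge N}\vartheta_l\|_4\le C/N$.*

*(iii) $\|X^*\|_2^2\le C\theta/N$. If $\theta\ge1/N$, then also $\|X^*\|_4^2\le C\theta/N$.*

**Proof of (i).** The second moment bound follows from Lemma 3(i) and Doob's inequality. The conditional means of $e^{\pm2pZ_l}$ are at most $1+C_p/N$, so the maximal inequality gives the exponential moments. Before failure, (2) gives $1/\vartheta_l=e^{-Z_l}(1/\vartheta_{l-1}+b_l)$ with $b_l\in[c,C]$. Iterating yields

$$e^{-2Z^*_m}(1/\theta+cl)\le1/\vartheta_l\le e^{2Z^*_m}(1/\theta+Cl).\qquad\square$$

**Proof of (ii).** By (4), the drift of $\vartheta_l^8$ is at most $\vartheta_l^8(C/N-c\vartheta_l)\le CN^{-7}\vartheta_l^2$. By Lemma 3(ii), $\vartheta_l^8+C'N^{-7}\vartheta_l$ is a supermartingale for large $C'$. Its mean at $l=N$ is at most $CN^{-8}$ by (i). Thus $\mathbb P[\sup_{l\ge N}\vartheta_l>t/N]\le Ct^{-8}$. □

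**Proof of (iii).** Lemma 3(ii) gives $\sum_l\mathbb E\vartheta_l^2\le\theta/c_0$. Since $X_l$ is a martingale, the first claim follows from Doob's inequality.

In the same way, the conditional mean of $\sum_{k>l}\xi_k^2$ given $l$ layers is at most $C\vartheta_l/N\le C\vartheta_{l-1}/N$. Burkholder's inequality then gives

$$\mathbb E(X^*)^4\le C\,\mathbb E\Big(\sum_l\xi_l^2\Big)^2\le CN^{-2}\sum_l\mathbb E\vartheta_l^3 .$$

Summing (4) with $k=2$ gives $\sum_l\mathbb E\vartheta_l^3\le C(\theta^2+\theta/N)$. □

## D CONTRACTION AFTER A COMMON REWEIGHTING

### D.1 The reference frame

Propagate $o$ together with a fixed unit perturbation orthogonal to it. At a given layer, let $u_0$ be the direction of the reference signal. Let $b_0$ be the direction of the component of its perturbation orthogonal to $u_0$. For the next layer, put

$$p_0=\phi(Wu_0),\qquad q_0=\phi'(Wu_0)\odot Wb_0,\qquad n_0=\tfrac2N\#\{i:w_i\cdot u_0>0\}.$$

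Let $q_0^\perp$ be the component of $q_0$ orthogonal to $p_0$. Let $R$ be the event that $n_0,|p_0|^2,|q_0|^2,\langle p_0,q_0\rangle$ are within $\delta_0$ of $1,1,1,0$. On $R$ the next frame is well defined.

Let $\Omega_l$ be the event that $R$ holds in the first $l$ layers. Then $\mathbb P[\Omega_{L_*}]\ge1-N^{-10}$.

For a unit input $x$, let $\theta_l$ be the angle between $x^l$ and $o^l$, and put $\rho_l=1_{\Omega_l}|x^l|/\Lambda_l$. By Lemma 3(iii), $(1+\varepsilon)^{-l}\rho_l^8(1+\theta_l)$ is a supermartingale. Together with Lemma 4(iii), this gives

$$\Big\|\max_{l\le L_*}\rho_l\Big\|_4\le C,\qquad\mathbb P\Big[\max_{l\le L_*}|\log\rho_l|>\tfrac1{10}\Big]\le\frac CN.\tag{5}$$

### D.2 Two transverse processes

Let $u$ be the direction of $x^l$, and write $\theta=\theta_l$. We consider two processes $B_l$.

- **Tangent.** For a unit perturbation $s$, put $B_l=1_{\Omega_l}|s_\perp^l|^2/\Lambda_l^2$. Let $b$ be the direction of $s^l_\perp$, $v=u$, and $\psi(w)=1_{w\cdot u>0}$.
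- **Secant.** Put $B_l=\rho_l^2\sin^2\theta_l$. Suppose $\theta\le\pi/2$, which is automatic for $l\ge1$. Write $u=\cos\theta\,u_0+\sin\theta\,b$ with $b\perp u_0$, let $v=u_0$, and define $\psi$ by $\phi(w\cdot u)-\cos\theta\,\phi(w\cdot u_0)=\psi(w)\sin\theta\,(w\cdot b)$.

In both cases $b\perp v$, $0\le\psi\le1$, and $\psi(w)+\psi(-w)=1$ almost surely. Also $\psi=1_{w\cdot u_0>0}$ outside the event $\mathcal C=\{(w\cdot u)(w\cdot u_0)\le0\}$.

Put $p=\phi(Wv)$ and $q_i=\psi(w_i)(Wb)_i$, and let $q^\perp$ be the component of $q$ orthogonal to $p$. Then

$$B_{l+1}=B_l\,1_R\,|q^\perp|^2/|p_0|^2,$$

and a process that reaches zero stays there. Since $\psi(w)^2+\psi(-w)^2\le1$, we have $\mathbb E|q|^2\le1$. Lemma 1, applied to $|q|^2/|p_0|^2$, gives

$$\mathbb E[B_{l+1}^k\mid W^1,\dots,W^l]\le(1+C/N)B_l^k,\qquad k=1,2.\tag{6}$$

### D.3 The contraction lemma

For $\eta\in(0,\frac12]$ and $\lambda\in(0,1]$, put $\kappa=\eta^{3/2}$ and define

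$$Y=1_R\Big(\log\frac{|p_0|^2}{n_0}-\eta\log\frac{|q_0^\perp|^2}{n_0}\Big),\qquad Q=1_R\,e^{Y-\mathbb EY}\frac{|q^\perp|^2}{|p_0|^2},$$

$$\omega=\langle b,b_0\rangle,\qquad h=1-\kappa\omega^2+\lambda\kappa N\theta .$$

The variable $Y$ depends on neither $x$ nor $s$. Let $\omega^+$ and $h^+$ be the values at the next layer. Thus $\omega^+$ is the cosine between $q^\perp$ and $q_0^\perp$, set to $0$ if undefined.

**Lemma 5.** *There are absolute constants $\eta,\lambda,\gamma>0$ such that $\mathbb E[Qh^+]\le(1-\gamma/N)h$ for both processes.*

**Proof.** Constants $C$ below do not depend on $\eta$ or $\lambda$. Put $y=N\theta$ and $e_N=\sqrt\theta+N^{-1/2}$, so that $e_N\le2N^{-1/2}(1+y)$. In Steps 1–3, assume $\theta\le\theta_*$ for a small absolute constant $\theta_*$.

*Step 1: zero angle.* Consider the model with $v=u_0$, $b\perp u_0$ and $\psi=I:=1_{w\cdot u_0>0}$. Apply Lemma 1 to $n_0$ and the inner products among $p_0,q_0,p,q$.

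The summands of $|q|^2$, $\langle p,q\rangle$ and $|p_0|^2$ have variances $5$, $2$ and $5$. Also $|q^\perp|^2=|q|^2-\langle p,q\rangle^2/|p|^2$. On the event of Lemma 1, $\log Q$ therefore has mean

$$\frac1N\Big(-\frac52-2+\frac52\Big)+O(N^{-3/2})=-\frac2N+O(N^{-3/2}).$$

Its linear part is the average of

$$2I\big[(w\cdot b)^2-1-\eta((w\cdot b_0)^2-1)\big],$$

which has variance $4(1+\eta^2-2\eta\omega^2)$. Expanding the exponential,

$$\mathbb EQ=1+(2\eta^2-4\eta\omega^2)/N+O(N^{-3/2}).$$

The linear part of $\omega^+-\omega$ is the average of

$$2I\big[(w\cdot b)(w\cdot b_0)-\tfrac\omega2((w\cdot b)^2+(w\cdot b_0)^2)\big],$$

which has variance $2(1-\omega^2)^2$.

*Step 2: small angle.* The event $\mathcal C$ has probability $\theta/\pi$ and depends only on the polar angle of $w$ in the plane of $u,u_0$. Hence $\mathbb E[|w\cdot z|^k1_{\mathcal C}]\le C_k\theta$ for every unit $z$. Moreover $|\langle b,u_0\rangle|\le\theta$.

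Compare with the model of Step 1 in which $b$ is replaced by its normalized projection on $u_0^\perp$. The summands differ by $O(\theta)$ in $L^1$ and by $O(\sqrt\theta)$ in $L^2$. So their means differ by $O(\theta)$ and their covariances by $O(\sqrt\theta)$.

Evaluated at the means, $Q$ is at most $e^{-\mathbb EY}\mathbb E|q|^2\le e^{-\mathbb EY}$, which is its value at the means in the model. Lemma 1 now gives

$$\mathbb EQ\le1+\frac{2\eta^2-4\eta\omega^2+Ce_N}N,\qquad\operatorname{sd}Q\le\frac C{\sqrt N},$$

$$\mathbb E\omega^+=\omega+O\Big(\frac{1+y}N\Big),\qquad\operatorname{Var}\omega^+=\frac{2(1-\omega^2)^2+O(e_N)}N .$$

Since $\|\omega^+-\mathbb E\omega^+\|_4\le C/\sqrt N$, we also have $\operatorname{sd}((\omega^+)^2)\le C(|\omega|+e_N)/\sqrt N$. Using Lemma 3(ii) and (4),

$$N(\mathbb Eh^+-h)\le-2\kappa+C\kappa|\omega|(1+y)-c_0\lambda\kappa y^2+Ce_N,$$

$$N|\operatorname{Cov}(Q,h^+)|\le C(\kappa|\omega|+\lambda\kappa y+e_N).$$

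*Step 3: choice of constants.* Write $\mathbb E[Qh^+]=\mathbb EQ\,\mathbb Eh^++\operatorname{Cov}(Q,h^+)$ and use $\frac12\le h\le1+y$. For an absolute constant $C_1$,

$$\begin{aligned}N(\mathbb E[Qh^+]-h)\le{}&2\eta^2(1+y)-2\eta\omega^2-2\kappa+C_1\kappa|\omega|(1+y)\\&+C_1\lambda\kappa y-c_0\lambda\kappa y^2+CN^{-1/2}(1+y^2).\end{aligned}$$

Take $\lambda=\min(1,c_0/C_1^2)$, so that $C_1\lambda y\le\frac12+\frac12c_0\lambda y^2$. Since $\kappa^2/\eta=\eta^2$,

$$C_1\kappa|\omega|(1+y)\le2\eta\omega^2+C\eta^2(1+y^2).$$

It follows that

$$N(\mathbb E[Qh^+]-h)\le-\eta^{3/2}\big(\tfrac32+\tfrac12c_0\lambda y^2\big)+C(\eta^2+N^{-1/2})(1+y^2).$$

Choose $\eta$ small and then $N$ large. The right side is at most $-2\gamma(1+y^2)\le-\gamma h$ for some $\gamma\in(0,1)$.

*Step 4: large angle.* Let $\theta>\theta_*$. Bounding $|q^\perp|$ by $|q|$ and using Lemma 1 gives $\mathbb E(Q-1)_+\le C/\sqrt N$. Since $h^+\le1+\lambda\kappa N\theta^+\le CN$,

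$$\mathbb E[Qh^+]\le1+\lambda\kappa N(\theta-c_0\theta_*^2)+C\sqrt N\le h-cN.$$

As $h\le CN$, this is at most $(1-\gamma/N)h$. □

### D.4 Averaging over the data

**Lemma 6.** *Let $\nu$ be a finite measure on unit inputs, with unit perturbations in the tangent case. Then*

$$\text{tangent:}\quad\int B_l\,d\nu\lesssim e^{-\gamma l/2N}\int d\nu\qquad(l\ge0),$$

$$\text{secant:}\quad\int B_l\,d\nu\lesssim e^{-\gamma l/2N}\int\min(\theta_0,1/N)^2\,d\nu\qquad(l\ge N).$$

**Proof.** For $l\le N$, the tangent bound follows from (6) and the maximal inequality.

For $l\ge N$, let $S_l$ be the sum of $Y-\mathbb EY$ over layers $N+1,\dots,l$, with zero increments after the first failure of $R$. It is a martingale whose increments have variance at most $C/N$. Doob's inequality on dyadic ranges of $(l-N)/N$ gives

$$\mathbb P\Big[\exists\,l\ge N:\ S_l<-K-\frac{\gamma l}{2N}\Big]\le\sum_{j\ge0}\frac{C2^j}{(K+\gamma2^{j-2})^2}.$$

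The right side tends to $0$ as $K\to\infty$, uniformly in $N$.

The walk $S_l$ is the same for all data points. By Lemma 5,

$$(1-\gamma/N)^{-(l-N)}\,e^{S_l}\int B_lh_l\,d\nu$$

is therefore a nonnegative supermartingale. Since $h_l\ge\frac12$, the maximal inequality gives

$$\int B_l\,d\nu\lesssim e^{-\gamma l/2N}\int\mathbb E[B_Nh_N]\,d\nu .$$

Lemma 4(i) gives $\|N\theta_N\|_6\le C$, where non-intact pairs contribute at most $\pi^6N^{-4}$ to the sixth moment. Thus $\|h_N\|_2\le C$. By (6), $\mathbb E[B_Nh_N]\le CB_0$ in the tangent case, and in the secant case when $\theta_0\le\pi/2$. In the secant case, (5) also gives, for any $\theta_0$,

$$\mathbb E[B_Nh_N]\le\mathbb E[\rho_N^2\theta_N^2(1+N\theta_N)]\le C/N^2.\qquad\square$$

For a single pair at angle $\theta$, take one input as the reference. Lemma 4(i), Lemma 6 and (5) give

$$\theta_l\lesssim e^{-cl/N}\min(\theta,1/l).\tag{7}$$

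## E PROOF OF THEOREM 1

By homogeneity and reweighting, we may assume that $(x,s)$ has a probability law $\nu$ on pairs of unit vectors. The bound on $s_\perp^l$ is Lemma 6.

**Upper bound.** Let $H_l=1_{\Omega_l}\langle s^l,u\rangle/\Lambda_l$, where $u$ is the direction of $x^l$. If $x^l=0$, then $s^l=0$ and we put $H_l=0$. On $\Omega_l$ we have $|s^l|^2/\Lambda_l^2=H_l^2+B_l$. In the notation of the tangent process,

$$H_{l+1}=gH_l+m\sqrt{B_l},\qquad g=1_R\frac{|p|}{|p_0|},\qquad m=1_R\frac{\langle p,q\rangle}{|p||p_0|},$$

with $m=0$ if $p=0$.

Given $Wu$, the variable $\langle p,q\rangle$ is centered Gaussian with variance $2|p|^2/N$. Thus $\|m\|_4\le C/\sqrt N$. Also $M=1_{|p|^2\ge1/2}\langle p,q\rangle/|p|^2$ is centered, with $\|M\|_2\le C/\sqrt N$. Outside an event of probability $\varepsilon$ we have $gm=g^2M$. The second part of Lemma 3(iii) then gives

$$|\mathbb E[gm(1+\theta^+)]|\le(C\theta+\varepsilon)/\sqrt N .$$

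Conditionally on $l$ layers, the first part of Lemma 3(iii) yields

$$\begin{aligned}\mathbb E[H_{l+1}^2(1+\theta_{l+1})]&\le H_l^2\big((1+\varepsilon)(1+\theta_l)-c\theta_l^2\big)+(C\theta_l+\varepsilon)|H_l|\sqrt{B_l/N}+CB_l/N\\&\le(1+\varepsilon)H_l^2(1+\theta_l)+CB_l/N.\end{aligned}$$

Stop at the first $l$ with $\int B_l\,d\nu>Ke^{-\gamma l/2N}$. By Lemma 6, for $K=K(\delta)$ this happens by depth $L_*$ with probability at most $\delta$. The stopped process

$$(1+\varepsilon)^{-l}\int H_l^2(1+\theta_l)\,d\nu+\frac{CK}N\sum_{k\ge l}e^{-\gamma k/2N}$$

is a nonnegative supermartingale with initial value at most $C(1+K)$. Hence $\int H_l^2\,d\nu\lesssim1$.

**Lower bound.** Fix $(x,s)$. We use the sign-flip argument of Hanin & Nica (2020). Each row of $W^{l+1}$ contributes to the Gram matrix of $(x^{l+1},s^{l+1})$ a rank-one term multiplied by its activation indicator. If $x^l\ne0$, negating the row preserves the term and flips the indicator. If $x^l=0$, both vectors vanish.

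The Gram process thus has the same law as in a linear network with independent fair masks. That law is invariant under the reflection exchanging $x$ and $s$. So $(|x^l|,|s^l|)_l$ and $(|s^l|,|x^l|)_l$ have the same law.

The upper bound with reference $x$ gives $|s^l|\lesssim|x^l|$, and therefore $|x^l|\lesssim|s^l|$. By (5), $\Lambda_l\lesssim|s^l|$, uniformly in $(x,s)$. Apply Lemma 2 to $\min_{l\le L_*}|s^l|^2/\Lambda_l^2$. □

## F PROOF OF THEOREM 2

Write $r=|x|$ and $r'=|x'|$, ordered so that $r\ge r'$. Let $\rho_l,\rho_l',X_l,\vartheta_l,Z^*_m$ refer to the two unit directions. We use the blocks of depths

$$I_j=(2^{j-1},2^j]\cap[1,N],\qquad0\le j\le\lceil\log_2N\rceil,$$

and the weights $m_j=rr'\min(\theta,2^{-j})^2$. The definition of $\Delta_l$ gives

$$\max(\Delta_\infty,m_j)\le\Delta_l\le\Delta_\infty+4m_j\quad(l\in I_j),\qquad\Delta_\infty\le\Delta_l\le2\Delta_\infty\quad(l\ge N).\tag{8}$$

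### F.1 Upper bound

**Pairs with $\theta<1/N$.** These include the pairs with $x'=0$. Here $|x-x'|^2\le\Delta_l$. Put $x_t=x+t(x'-x)$ and $s=x'-x$. The map $t\mapsto x_t^l$ is piecewise linear, and its derivative is almost everywhere the sensitivity $s_t^l$ at $x_t$. Hence

$$|x^l-x'^l|^2\le\int_0^1|s_t^l|^2\,dt.$$

Apply Theorem 1 to $(x_t,s)$ with $t$ uniform.

**Pairs with $\theta\ge1/N$.** Let $\bar\rho=\max_{l\le L_*}\max(\rho_l,\rho'_l)$. On $\Omega_{L_*}$, the triangle inequality and (3) give

$$\frac{|x^l-x'^l|^2}{\Lambda_l^2}\le2U+2rr'\bar\rho^2\vartheta_l^2\,1_{l\le N},$$

where

$$U=\bar\rho^2\Big[(r-r')^2+rr'\Big((X^*)^2+\sup_{k\ge N}\vartheta_k^2+4\cdot1_{\text{not intact}}\Big)\Big].$$

Lemma 4 and (5) give $\mathbb EU\le C\Delta_\infty$. By Markov's inequality, $\mathbb E_{x,x'}U\lesssim\mathbb E_{x,x'}\Delta_\infty$.

For $l\in I_j$, the remaining term is at most $Cm_jV_j$, where $V_j=\bar\rho^2\exp(4Z^*_{2^j})$. Lemma 4(i) and (5) give $\|V_j\|_{3/2}\le C$ and $\mathbb P[V_j>4]\le C2^j/N$. By Hölder's inequality,

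$$\mathbb E(V_j-4)_+\le C(2^j/N)^{1/3}.$$

These bounds have a bounded sum over $j$. Therefore

$$\mathbb E\max_j\frac{\mathbb E_{x,x'}[m_jV_j]}{\mathbb E_{x,x'}m_j}\le C.$$

Markov's inequality and (8) complete the upper bound. □

### F.2 Lengths do not cancel

**Lemma 7.** *For unit inputs at angle $\theta>0$ and any fixed $a\in\mathbb R$,*

$$(X^*)^2\lesssim D_\infty(\theta),\qquad a^2+D_\infty(\theta)\lesssim(a-X_l)^2+\theta_l^2 .$$

**Proof.** For $\theta\ge1/N$, the first bound is Lemma 4(iii). For $\theta<1/N$, Section F.1 with reference $x$ gives $|e^{X_l}-1|\lesssim\theta$, while $X^*\le1$ with probability $1-O(1/N)$.

Since $a^2\le2(a-X_l)^2+2(X^*)^2$, it remains to show $D_\infty(\theta)\lesssim(a-X_l)^2+\theta_l^2$. Fix $\delta$. Let $n=\min(N,\lceil n_1/\theta\rceil)$, where $n_1=n_1(\delta)$ is large. Then $n\ge n_1/4$ and $n\theta^2/N\ge D_\infty(\theta)$.

*Step 1: anti-concentration at one depth.* By Lemma 4(i), with probability $1-\delta$ we have $\vartheta_l\ge\theta/K$ for all $l<n$, where $K=K(\delta,n_1)$. Each event $\{|\xi_l|\ge c\vartheta_{l-1}/\sqrt N\}$ has conditional probability at least $c$. By Chebyshev's inequality, with probability at least $1-\delta-C/n$, at least $cn$ of $\xi_1,\dots,\xi_n$ have modulus at least $b=c\theta/(K\sqrt N)$.

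Condition on the whole sequence $(\vartheta_l,|\xi_l|)$. By Lemma 3(i), the signs of the nonzero $\xi_l$ are then independent and fair. Erdős (1945) proved that a sum of $k$ randomly signed terms, each of modulus at least $b$, lies in a given open interval of length $2b$ with probability at most $k^{-1/2}$. Thus, for every fixed $m\ge n$,

$$\mathbb P\big[|a-X_m|\le\tau b\sqrt n\big]\le\delta+C\tau+C/\sqrt n .$$

Choose $n_1$ large and $\tau$ small. We obtain $t=t(\delta)>0$, independent of $m$, such that

$$\mathbb P\big[(a-X_m)^2\ge tD_\infty(\theta)\big]\ge1-3\delta.\tag{9}$$

*Step 2: later depths.* Take $m=Tn$, with $T$ a large integer. Then $m\ge T\min(N,1/\theta)$. By (7), $\theta_m\le K'\theta/T$ with probability $1-\delta$, where $K'$ depends only on $\delta$.

Apply the first bound of the lemma to the layers after $m$, conditionally on the first $m$ layers. Note that $D_\infty(z\theta)\le zD_\infty(\theta)$ for $z\le1$. With probability $1-3\delta$,

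$$\max_{m\le l\le L_*}(X_l-X_m)^2\le K''D_\infty(\theta)/T,$$

where $K''$ depends only on $\delta$. Choose $T\ge\max(K',4K''/t)$. By (9), $(a-X_l)^2\ge tD_\infty(\theta)/4$ for all $m\le l\le L_*$.

*Step 3: earlier depths.* We have $m\le TN$ and $m\le T(n_1+\pi)/\theta$. Lemma 4(i) gives $\theta_l^2\gtrsim\theta^2\ge D_\infty(\theta)$ for all $l\le m$. □

### F.3 Lower bound

Fix a pair, and work on the event that it is intact and that the bound on $|\log\rho_l|$ in (5) holds for both directions.

If $r'\le r/2$, then $|x^l|-|x'^l|\ge r\Lambda_l/3$ and $\Delta_\infty\le Cr^2$. If $r'>r/2$, put $a=\log(r/r')$. Then (3) gives

$$|x^l-x'^l|^2\ge cr^2\Lambda_l^2\big((a-X_l)^2+\theta_l^2\big),\qquad\Delta_\infty\le r^2\big(a^2+D_\infty(\theta)\big).$$

By Lemma 7, or by homogeneity when $\theta=0$, we obtain $\Lambda_l^2\Delta_\infty\lesssim|x^l-x'^l|^2$, uniformly over pairs. Apply Lemma 2 to the minimum over $l$ of the ratio, with the data weighted by $\Delta_\infty$. This gives

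$$\Lambda_l^2\,\mathbb E_{x,x'}\Delta_\infty\lesssim\mathbb E_{x,x'}|x^l-x'^l|^2.\tag{10}$$

For pairs with $m_j>0$ and small $t$, Lemma 4(i), (3) and (5) give

$$\mathbb P\Big[\min_{l\in I_j}\frac{|x^l-x'^l|^2}{\Lambda_l^2m_j}<t\Big]\le\frac{C2^j}{N\log^2(c/t)}+\frac CN .$$

Apply Lemma 2 with weights $m_j$, and take a union bound over $j$. The total failure probability is at most $C/\log^2(c/t)+C(\log N)/N$. Thus

$$\Lambda_l^2\,\mathbb E_{x,x'}m_j\lesssim\mathbb E_{x,x'}|x^l-x'^l|^2$$

simultaneously for all $j$ and $l\in I_j$. With (8) and (10), this proves Theorem 2. □

## G PROOFS OF THE REMAINING STATEMENTS

**Proof of Theorem 3.** Insert Theorems 1 and 2 in (1). The factor $\Lambda_l^2$ is positive on $\Omega_{L_*}$ and cancels. The two final bounds follow from (3) and

$$c\,\theta^2(l^{-2}+N^{-1})\le D_l(\theta)\le\theta^2.\qquad\square$$

**Proof of Theorem 4.** Since $r^2\le(r-r')^2+2rr'$ and $\min(\theta,1/N)^2\le D_\infty(\theta)$,

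$$\mathbb E_{x,x'}\big[|x|^2\min(\theta,1/N)^2\big]\le2\,\mathbb E_{x,x'}\Delta_\infty .$$

We may therefore choose the reference $o$, independently of the weights, so that

$$\mathbb E_x\big[|x|^2\min(\angle(x,o),1/N)^2\big]\le\min\big(2\,\mathbb E_{x,x'}\Delta_\infty,\ \mathbb E_x|x|^2/N^2\big).\tag{11}$$

The sum of all covariance eigenvalues but the largest is at most the second moment of $x^l$ orthogonal to $o^l$. On $\Omega_l$ this moment equals $\Lambda_l^2\,\mathbb E_x[|x|^2B_l]$, for the secant process. By Theorem 2,

$$1-\frac1{r_{\rm eff}(x^l)}\lesssim\frac{\mathbb E_x[|x|^2B_l]}{\mathbb E_{x,x'}\Delta_l}.$$

For $l\ge N$, use Lemma 6 and (11), absorbing $(l/N)^2$ into the exponential. For $l\le N$, Lemma 4(i) and (5) give $\mathbb E\max_{l\le N}l^2B_l\le C$. Conclude with Markov's inequality and the trivial bound $1-1/r_{\rm eff}\le1$. □

**Proof of the Corollary.** Let $J$ be the linear map that propagates perturbations from layer $k$ to layer $l$ at the input $x$. Then

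$$\|\partial x^l/\partial W^k\|_F^2=|x^{k-1}|^2\sum_{i:\,x_i^k>0}|Je_i|^2 .$$

Condition on the first $k$ layers. Apply Theorem 1 to the remaining layers, with reference $o^k/\Lambda_k$ and with the pairs $(x^k,e_i)$ weighted by $|x^{k-1}|^21_{x_i^k>0}$. If $n_k(x)$ is the number of active units in layer $k$, we obtain

$$\mathbb E_x\|\partial x^l/\partial W^k\|_F^2\asymp(\Lambda_l/\Lambda_k)^2\,\mathbb E_x\big[|x^{k-1}|^2n_k(x)\big].$$

When $x^{k-1}\ne0$, we have $N/4\le n_k(x)\le N$ with conditional probability $1-\varepsilon$. By Lemma 2 and Theorem 2, the last data average is of order $N\Lambda_{k-1}^2\mathbb E_x|x|^2$. Finally, $\Lambda_k/\Lambda_{k-1}\in[\frac12,2]$ on $\Omega_k$, and $\Lambda_l^2\mathbb E_x|x|^2\asymp\mathbb E_x|x^l|^2$. □
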